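# Hardness of the Projected Bellman Equation for Multiquadric Moment-Matching Distributional Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Moment-matching distributional reinforcement learning represents each return distribution by $N$ pseudo-samples and fits them to their own Bellman target in maximum mean discrepancy (MMD). The multiquadric kernel was proposed for this method because it gives a metric, a Bellman contraction and a smooth loss. We show that the resulting fixed-point problem is hard, already for tabular policy evaluation with scalar rewards and any fixed discount factor in $(0,1)$. For every radial kernel with these three properties and every $N\ge4$, the projected Bellman equation can fail to have a solution, and deciding whether it has one is NP-hard. For the multiquadric kernel and every $N\ge2$, it is PPAD-hard to find pseudo-samples that merely satisfy the first- and second-order optimality conditions for their own targets, even when an exact solution exists. Both results hold at a small positive tolerance that depends on the kernel, the discount factor and $N$, but not on the number of states. Neither smoothness nor the metric property can be dropped from the first result, and the second does not extend to $N=1$.

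## 1 Introduction

A reinforcement learning agent usually learns by bootstrapping: it builds a target from its current predictions and moves the predictions towards that target. Training is finished when the predictions are the best available fit to the target that they themselves generate. Contraction of the Bellman operator is the standard reason to expect that such predictions exist and can be found.

Distributional reinforcement learning applies this scheme to the whole distribution of the return (Bellemare et al., 2017). The moment-matching method of Nguyen-Tang et al. (2021) stores $N$ pseudo-samples per state and measures the fit by MMD, which requires a kernel. Killingberg & Langseth (2023) asked for a kernel that gives a metric, a contraction, a smooth loss and bounded gradients. They proved that the multiquadric kernel meets all four requirements.

Their contraction theorem concerns the exact Bellman operator. With $N$ pseudo-samples, each Bellman update is followed by a projection. The natural next step would be to extend the guarantee to the projected equation, with the multiquadric kernel or with a better one.

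Our main contribution is to show that this step is impossible. For $N\ge4$ and any discount factor in $(0,1)$, no radial kernel that gives a metric, a contraction and a smooth loss can guarantee a solution. Deciding whether one exists is NP-hard (Theorem 3.1). For the multiquadric kernel and $N\ge2$, settling for local optimality still leaves a PPAD-hard problem (Theorem 4.1). These are worst-case statements about the equation, so they apply to any optimiser, step-size rule or target-network schedule used to solve it.

## 2 Background

This section fixes notation and reviews what is known about projected distributional updates.

### 2.1 Reinforcement Learning

We study policy evaluation, so the environment is a finite Markov reward process with discount factor $\gamma\in(0,1)$. Each state $s$ has a finite list of outcomes. An outcome consists of a probability, a real reward, and either a next state or termination. In computational statements, the probabilities and rewards are rational and form the input, while $\gamma$, $N$ and the kernel are fixed.

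### 2.2 Distributional Reinforcement Learning

Let $S_r\mu$ be the pushforward of $\mu$ under $z\mapsto r+\gamma z$. Given a distribution $\mu(s)$ for every state, the distributional Bellman operator is

$$(\mathcal T\mu)(s)=\mathbb E\left[S_R\,\mu(s')\right],$$

where $(R,s')$ is a random outcome at $s$, and $\mu(s')=\delta_0$ on termination. Practical algorithms project $\mathcal T\mu$ onto a finite-dimensional family. For distributions on a fixed grid, the Cramér projection preserves contraction (Rowland et al., 2018).

#### 2.2.1 Quantile Regression

Dabney et al. (2018) use $N$ equally weighted atoms, placed at the quantiles of levels $(2i-1)/(2N)$. Their projected operator is a contraction, and the associated temporal-difference method converges (Rowland et al., 2024). These quantiles also minimise the Cramér distance (Lhéritier & Bondoux, 2022), which is a multiple of the MMD for the kernel $-|x-y|$.

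#### 2.2.2 Moment-matching

**Kernels** A radial kernel on $\mathbb R$ has the form $k(x,y)=\psi(x-y)$ with $\psi$ even. For signed measures of total mass zero we write

$$\langle\sigma,\sigma'\rangle=\iint k\,d\sigma\,d\sigma',\qquad \|\sigma\|^2=\langle\sigma,\sigma\rangle,$$

so that $\mathrm{MMD}(\mu,\nu;k)=\|\mu-\nu\|$. The multiquadric (MQ) kernel has $\psi(t)=-\sqrt{1+h^2t^2}$ and the RBF kernel has $\psi(t)=\exp(-h^2t^2)$, where $h>0$. An RBF mixture is a finite positive combination of RBF kernels.

**Pseudo-samples** A vector $x\in\mathbb R^N$ represents $\mu_x=\frac1N\sum_i\delta_{x_i}$. Its loss against a target $\nu$ is

$$L(x;\nu)=\|\mu_x-\nu\|^2 .$$

A *table* assigns a vector $x(s)$ to each state. We write $\nu_s$ for the Bellman target that the table generates at $s$. The expected loss of Nguyen-Tang et al. (2021) over a sampled transition equals $L(\cdot\,;\nu_s)$ up to an additive constant. The *projected Bellman equation* is

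$$x(s)\in\operatorname*{arg\,min}_{y\in\mathbb R^N}L(y;\nu_s)\qquad\text{for every state }s. \tag{1}$$

*Fitted iteration* repeatedly replaces each $x(s)$ by such a minimiser. This is what training with a target network does when every round is optimised fully.

**Open question** Wiltzer et al. (2024) point out that it is unclear whether the projected operator has a fixed point. For scale-sensitive kernels, they prove that its iterates approach a ball around the true return distributions. Wenliang et al. (2024) also identify the minimisation over pseudo-samples as an obstacle to dynamic programming. Debes & Tuytelaars (2026) characterise the kernels for which the unprojected operator contracts, and give new examples. Logarajah et al. (2026) obtain benign MMD landscapes for certain kernels, but with free weights and a fixed, representable target. Section 3 settles the existence question for smooth radial kernels that give a metric and a contraction, when $N\ge4$.

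There are related negative results for expected returns. They include divergence under nonlinear function approximation (Tsitsiklis & Van Roy, 1997) and the absence of fixed points in approximate control (de Farias & Van Roy, 2000). Our examples involve neither control nor parameters shared between states.

## 3 Theoretical Work

We use the four properties of Killingberg & Langseth (2023), and add a fifth:

1. MMD is a metric. We only need this on compactly supported distributions.
2. $\mathcal T$ is a contraction in supremum MMD for every process with discount factor $\gamma$.
3. The loss $L$ is smooth, that is, $\psi\in C^\infty(\mathbb R)$.
4. The gradient of the loss is bounded.
5. Equation (1) has a solution for every process and every $N$.

| Radial kernel | $\psi(t)$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|---|
| Multiquadric | $-\sqrt{1+h^2t^2}$ | ✓ | ✓ | ✓ | ✓ | ✗ |
| RBF | $\exp(-h^2t^2)$ | ✓ | ✗ | ✓ | ✓ | ✗ |
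| Unrectified | $-\lvert t\rvert$ | ✓ | ✓ | ✗ | ✓ | ✓ |
| Unrectified | $-t^2$ | ✗ | ✓ | ✓ | ✗ | ✓ |

Table 1: Columns 1–4 are from Killingberg & Langseth (2023). Column 5 follows from Proposition 3.1 and Theorem 3.1.

We first record the easy cases. The first two are known, and the third follows from the same argument.

**Proposition 3.1.** Suppose that $\psi(t)=-|t|$, or that $\psi(t)=-t^2$, or that the kernel is MQ and $N=1$. Then the minimisers can be chosen so that fitted iteration is a $\gamma$-contraction in the supremum norm on tables. In particular, it converges geometrically to a solution of (1).

*Proof.* In the first case, choose the lower quantiles at the levels of Section 2.2.1. In the second, put every pseudo-sample at the mean. In the third, the minimiser is the unique zero of $x\mapsto\int\psi'(x-y)\,\nu(dy)$, because $\psi'$ is strictly monotone. Each rule commutes with translations and is monotone in the stochastic order. If two tables differ by at most $c$, their targets can be coupled within $\gamma c$. The updated tables therefore differ by at most $\gamma c$. ∎

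Our first main result shows that properties 1–3 exclude property 5, even if a small error is allowed.

**Definition 3.1.** A table is an *$\varepsilon$-solution* if $L(x(s);\nu_s)\le\inf_yL(y;\nu_s)+\varepsilon$ for every $s$.

**Theorem 3.1.** Fix $\gamma\in(0,1)$ and $N\ge4$. Let $k$ be a radial kernel with properties 1–3, or an RBF mixture. There is an $\varepsilon>0$ such that the following hold.

(a) Some process with a single non-terminal state has no $\varepsilon$-solution.

(b) It is NP-hard to distinguish processes for which (1) has an exact solution from processes with no $\varepsilon$-solution. This holds with at most five outcomes per state, and with probabilities and rewards from a fixed finite set of rationals.

By the last two rows of Table 1, neither property 1 nor property 3 can be omitted.

The proof starts from a target whose projection jumps.

**Lemma 3.1.** Under the assumptions of Theorem 3.1, there are a distribution $\nu_*$ with at most three atoms and vectors $x^0,x^1\in\mathbb R^N$ with the following properties, where $\Delta=\mu_{x^1}-\mu_{x^0}$.

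(a) The minimisers of $L(\cdot\,;\nu_*)$ are exactly the permutations of $x^0$ and $x^1$. The Hessian is positive definite at both, and every minimising sequence is bounded.

(b) $\langle S_r\Delta,\Delta\rangle<0$ for some rational $r$.

(c) $\langle\zeta,\Delta\rangle>0$, where $\zeta$ is a difference of Dirac masses at two atoms of $\nu_*$.

In $x^0$, all but one of the pseudo-samples coincide. In $x^1$, one member of this cluster has split off. A smooth kernel sees a tight cluster through its first few moments, and the third moment puts a cubic term in the loss. As in Landau's (1937) theory of phase transitions, this term makes the cluster split by a jump. Part (b) says that a jump in a successor state, after discounting and adding the reward $r$, favours the opposite choice in the current state. The proof is in Appendix A.2.

**Definition 3.2.** A *NOR network* gives each node $s$ two input nodes $s',s''$, which need not be distinct from each other or from $s$. A Boolean assignment $b$ is *consistent* if $b(s)=\mathrm{NOR}(b(s'),b(s''))$ for all $s$.

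**Lemma 3.2.** Under the assumptions of Theorem 3.1, there are an $\varepsilon>0$ and a fixed rational list of at most three terminal outcomes and two transitions with the following property. Turn any NOR network into a process by giving each node this list, with the transitions leading to its inputs. If the network has a consistent assignment, then (1) has a solution. Otherwise, there is no $\varepsilon$-solution.

Because the projection jumps, an arbitrarily weak input can decide the outcome. This is why the lemma holds for every $\gamma$. The proof is in Appendix A.3.

*Proof of Theorem 3.1.* For (a), apply Lemma 3.2 to one node that is both of its own inputs.

For (b), it suffices that consistency of NOR networks is NP-hard. This is a form of the digraph kernel problem of Chvátal (1973), and we recall the reduction from circuit satisfiability. Write the circuit with NOR gates. Represent each variable by two nodes that negate each other. Add a node whose inputs are itself and the circuit output. This last node has a consistent value exactly when the output is 1. ∎

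**Corollary 3.1.** On the process in Theorem 3.1(a), fitted iteration does not converge from any initial table.

*Proof.* By continuity of $L$, a limit would solve (1). ∎

## 4 Limitations of the Multiquadric Kernel for Local Optimisation

Gradient methods do not promise global minimisers, so one may hope that a local version of (1) is easier. First-order stationarity alone is too weak a goal for MQ, since it is attained by repeating the $N=1$ solution $N$ times. We therefore include the second-order condition.

**Definition 4.1.** A table is *$\varepsilon$-stable* if, for every $s$,

$$\|\nabla L(x(s);\nu_s)\|_\infty\le\varepsilon\qquad\text{and}\qquad\nabla^2L(x(s);\nu_s)\succeq-\varepsilon I,$$

where the derivatives are taken with the target held fixed.

**Theorem 4.1.** Fix $\gamma\in(0,1)$, $N\ge2$ and an MQ kernel with any $h>0$. There is an $\varepsilon>0$ for which finding an $\varepsilon$-stable table is PPAD-hard. This holds on a family of processes for which (1) has an exact solution, and whose probabilities and rewards come from a fixed finite set of rationals.

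The MQ loss has bounded second and third derivatives. Hence every $\varepsilon'$-solution is $\varepsilon$-stable when $\varepsilon'$ is small enough, and the theorem covers Definition 3.1 too. By Proposition 3.1, the case $N=1$ is easy.

We reduce from Pure-Circuit. An instance is a set of nodes, each of which is an output of exactly one gate. The task is to assign values in $\{0,1,\bot\}$ that satisfy all gates, where 0 and 1 are called pure. There are two kinds of gate:

- A NOR gate has two inputs and one output. The output must be 1 if both inputs are 0, and 0 if some input is 1.
- A PURIFY gate has one input and two outputs. At least one output must be pure. If the input is pure, both outputs must equal it.

**Lemma 4.1** (Deligkas et al., 2022). Pure-Circuit is PPAD-complete.

After rescaling the rewards, we may use $\psi(t)=-\sqrt{a^2+t^2}$ with $a>0$ as small as we like. Put

$$\phi(t)=\frac{t}{\sqrt{a^2+t^2}},\qquad K(t)=\phi'(t)=\frac{a^2}{(a^2+t^2)^{3/2}},\qquad m=N\nu .$$

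The gradient and Hessian of $L(\cdot\,;\nu)$ are $2W/N^2$ and $2H/N^2$, where

$$W_i=\int\phi(x_i-y)\,m(dy)-\sum_j\phi(x_i-x_j), \tag{2}$$

$$H_{ii}=\int K(x_i-y)\,m(dy)-\sum_{j\ne i}K(x_i-x_j),\qquad H_{ij}=K(x_i-x_j)\quad(i\ne j). \tag{3}$$

We call $x$ *stable* if $\|W\|_\infty\le a^3$ and $H\succeq-a^3I$. In this section and in Appendix A.4, all vectors are sorted in increasing order.

**Gate states** Let $M$ be a large integer, $d=M^{-3}$, and $\kappa$ a small positive rational. A gate state has two input states and a threshold $\theta\in[-1.15,-1.05]$. It moves to each input with probability $\kappa$ and reward $-\gamma\theta$. Its remaining outcomes are terminal and are listed in Table 2.

| Reward | $N\times$ probability |
|---|---|
| $-M$ | $1/2$ |
| $-d/2$ | $1/2$ |
| $d/2$ | $1/2-5\kappa/2$ |
| $d$ | $\kappa$ |
| $2d$ | $2\kappa$ |
| $M$ | $1/2-(2N+1/2)\kappa$ |
| $jM^2-1,\ jM^2,\ jM^2+1$, for $3\le j\le N$ | $1/3$ each |

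Table 2: Terminal outcomes of a gate state.

If the inputs hold the vectors $x'$ and $x''$, then $m$ consists of these atoms and $2N$ *input atoms* of mass $\kappa$ each. Define

$$z'=\gamma(x_1'-\theta),\qquad z''=\gamma(x_1''-\theta),\qquad z=\operatorname{median}(z',z'',d,2d,2d).$$

Thus $z$ is $\max(z',z'')$ clipped to $[d,2d]$. Let $\mathcal B$ be the compact convex set

$$\mathcal B=\{x:\ -1.2\le x_1\le-0.99,\ \ 0\le x_2\le\dots\le x_N\le(N+1)M^2\}.$$

**Lemma 4.2.** One can choose $M$, with $2d\le0.01\gamma$, and $\kappa$ so that the following hold for all sufficiently small $a$. In (a)–(c), $x$ is any stable vector for the target of a gate state.

(a) $x_2>0$, whatever the inputs are.

(b) If $x_2',x_2''\ge0$, then $x_1\le-0.99$.

(c) If moreover $\min(z',z'')\ge x_1+1/2$, then $|x_1+(z/d)^{1/4}|\le0.01$.

(d) If $x',x''\in\mathcal B$, the loss has a unique sorted minimiser, and it lies in $\mathcal B$.

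The second pseudo-sample follows the input, as a quantile would. The first lies in a gap where the loss for $-|t|$ is flat, so the tails of the MQ kernel decide its position. Moving $x_2$ to the right by the tiny distance $d$ moves $x_1$ to the left by about $0.19$. This amplification outweighs any fixed discount factor. The proof is in Appendix A.4.

*Proof of Theorem 4.1.* Consider any process made of gate states. By Lemma 4.2(d), fitted iteration maps the product of the sets $\mathcal B$ into itself. The map has a closed graph, so it is continuous. Brouwer's theorem gives an exact solution of (1).

Now take any table that is stable at every state. By (a) and (b), $x_1(s)\le-0.99$ for all $s$. Let $u=\min_sx_1(s)$. At a state attaining this minimum,

$$\min(z',z'')-u\ge\gamma(u+1.05)-u\ge0.99 .$$

So (c) applies there and gives $u\ge-2^{1/4}-0.01>-1.2$. It follows that $\min(z',z'')\ge-0.15$ at every state, and (c) applies everywhere.

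Give a state the value 1 if $x_1\ge-1.02$, the value 0 if $x_1\le-1.17$, and $\bot$ otherwise. If $\max(x_1',x_1'')\le\theta$, then $z=d$ and the state has value 1. If $\max(x_1',x_1'')\ge\theta+0.01$, then $z=2d$ and the state has value 0. Every gate state therefore satisfies the NOR constraint. With equal inputs it acts as a negation.

Choose $\theta_1\in[-1.15,-1.14]$ and $\theta_2\in[-1.06,-1.05]$ with $\gamma\theta_1$ and $\gamma\theta_2$ rational, and use only these thresholds. To implement PURIFY, negate the input once with each threshold, and then negate both results. A pure input is reproduced at both outputs. Every input satisfies $x_1\le\theta_2$ or $x_1\ge\theta_1+0.01$, so at least one output is pure. A stable table thus yields a solution of the Pure-Circuit instance.

Finally, fix a sufficiently small $a$ with $ah$ rational and multiply all rewards by $1/(ah)$. This converts the construction to the kernel with parameter $h$. Gradients and Hessians change by fixed positive factors, so $\varepsilon$-stability implies stability for a fixed $\varepsilon>0$. ∎

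## 5 Discussion and Conclusions

We have established two limits on extending the guarantees for the multiquadric kernel to finitely many pseudo-samples. Both hold for every discount factor in $(0,1)$.

1. For $N\ge4$, the projected Bellman equation may be unsolvable, and its solvability is NP-hard to decide. No other radial kernel with properties 1–3 avoids this.
2. For MQ with $N\ge2$, no deterministic polynomial-time procedure finds an $\varepsilon$-stable table on all solvable instances, for a sufficiently small constant $\varepsilon$, unless all of PPAD can be solved in polynomial time.

Smoothness therefore has a cost. The rescaled MQ kernel $-\sqrt{a^2+t^2}$ is uniformly within $a$ of $-|t|$. The equation is easy at $a=0$, and it is hard at every fixed $a>0$ once $N\ge2$.

The scope of these results is limited in three ways:

- They concern self-consistency of the learned table. They do not prevent approximating the true return distributions, by other methods or by iterates that keep moving in a small region.
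- The tolerances are small and we have not estimated them. The processes are designed for the purpose, and those of Section 4 have rewards much larger than $1/h$. We make no claim about how often such behaviour occurs on benchmarks.
- We do not know whether Theorem 3.1 extends to $N\in\{2,3\}$, or whether Theorem 4.1 extends to every kernel with properties 1–3.

## References

M. G. Bellemare, W. Dabney, and R. Munos. A distributional perspective on reinforcement learning. *ICML*, 2017.

V. Chvátal. On the computational complexity of finding a kernel. Report CRM-300, Université de Montréal, 1973.

W. Dabney, M. Rowland, M. G. Bellemare, and R. Munos. Distributional reinforcement learning with quantile regression. *AAAI*, 2018.

D. P. de Farias and B. Van Roy. On the existence of fixed points for approximate value iteration and temporal-difference learning. *Journal of Optimization Theory and Applications*, 105, 2000.

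B. Debes and T. Tuytelaars. Bellman contraction under MMD: A unified framework. arXiv:2611.17116, 2026.

A. Deligkas, J. Fearnley, A. Hollender, and T. Melissourgos. Pure-Circuit: Strong inapproximability for PPAD. *FOCS*, 2022.

L. Killingberg and H. Langseth. The multiquadric kernel for moment-matching distributional reinforcement learning. *Transactions on Machine Learning Research*, 2023.

L. D. Landau. On the theory of phase transitions. *Zh. Eksp. Teor. Fiz.*, 7, 1937.

A. Lhéritier and N. Bondoux. A Cramér distance perspective on quantile regression based distributional reinforcement learning. *AISTATS*, 2022.

T. J. Logarajah, J. Knoblauch, and L. Sharrock. On the optimisation landscape of overparameterised weighted MMD. arXiv:2610.19861, 2026.

T. Nguyen-Tang, S. Gupta, and S. Venkatesh. Distributional reinforcement learning via moment matching. *AAAI*, 2021.

M. Rowland, M. G. Bellemare, W. Dabney, R. Munos, and Y. W. Teh. An analysis of categorical distributional reinforcement learning. *AISTATS*, 2018.

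M. Rowland et al. An analysis of quantile temporal-difference learning. *Journal of Machine Learning Research*, 25, 2024.

I. Steinwart and A. Christmann. *Support Vector Machines*. Springer, 2008.

J. N. Tsitsiklis and B. Van Roy. An analysis of temporal-difference learning with function approximation. *IEEE Transactions on Automatic Control*, 42, 1997.

L. K. Wenliang et al. Distributional Bellman operators over mean embeddings. *ICML*, 2024.

H. Wiltzer, J. Farebrother, A. Gretton, and M. Rowland. Foundations of multivariate distributional reinforcement learning. *NeurIPS*, 2024.

## A Proofs

### A.1 The feature map

In Appendices A.1–A.3, the assumptions of Theorem 3.1 are in force. Recall that RBF mixtures have properties 1 and 3.

The kernel $k(x,y)-k(x,0)-k(0,y)+k(0,0)$ is positive semidefinite and smooth. Its canonical feature map $\Phi:\mathbb R\to\mathcal H$ is therefore smooth (Steinwart & Christmann, 2008, Section 4.3). We have $\Phi(0)=0$, and the values of $\Phi$ span a dense subspace of $\mathcal H$. On measures of mass zero, $\sigma\mapsto\int\Phi\,d\sigma$ preserves inner products. With $K=-\psi''$,

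$$\begin{aligned}
\langle\Phi'(x),\Phi'(y)\rangle&=K(x-y), &\quad \langle\Phi''(0),\Phi'(y)\rangle&=-K'(y),\\
\langle\Phi''(0),\Phi(y)\rangle&=K(0)-K(y), &\quad \langle\Phi''(0),\Phi''(y)\rangle&=-K''(y).
\end{aligned} \tag{4}$$

For $j\ge1$, the norm of $\Phi^{(j)}(y)$ does not depend on $y$.

**Lemma A.1.** The vectors $\Phi^{(j)}(y)$, for $j\ge1$ and $y\in\mathbb R$, are linearly independent. In particular, $|K(t)|<K(0)$ for $t\ne0$.

*Proof.* Suppose that $\sum_lc_l\Phi^{(j_l)}(y_l)=0$ with distinct pairs $(j_l,y_l)$. Inner products of derivatives of $\Phi$ are translation invariant, so the relation persists when every $y_l$ is shifted by the same $t$. Integrate against a nonzero smooth function $\chi(t)$ of compact support. Integration by parts gives $\int\Phi g=0$, where

$$g=\sum_lc_l(-1)^{j_l}\chi^{(j_l)}(\cdot-y_l),\qquad\int g=0 .$$

If $g\ne0$, its normalised positive and negative parts contradict property 1. Hence $g=0$. Taking Fourier transforms shows that $\sum_lc_l(-i\omega)^{j_l}e^{-i\omega y_l}$ vanishes on an interval, so every $c_l$ is zero. The last claim is strict Cauchy–Schwarz for $\Phi'(0)$ and $\Phi'(t)$. ∎

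**Lemma A.2.** Fix $x^0\in\mathbb R^N$.

(a) If $\|\mu_x-\mu_{x^0}\|\to0$ along a sequence, then $x\to x^0$ up to permutations.

(b) There is a constant $C$ with $\|S_r\mu_x-S_r\mu_{x^0}\|\le\|\mu_x-\mu_{x^0}\|+C$ for all $x$ and $r$.

*Proof.* Property 2, applied to a self-loop with reward $r$, shows that $S_r$ is non-expansive. For an RBF mixture, MMD is bounded. This proves (b).

For (a), continuity and property 1 reduce the claim to boundedness of the sequence. Suppose that $\|x\|_\infty\to\infty$ along a subsequence.

Under property 2, choose integers $j\to\infty$ with $\gamma^j\|x\|_\infty\in(\gamma,1]$. Along a further subsequence, $\gamma^jx\to y\ne0$, while $\gamma^jx^0\to0$. Non-expansiveness gives $\|\mu_y-\delta_0\|=0$, contrary to property 1.

For an RBF mixture, pass to a subsequence on which each coordinate converges or escapes to infinity. The cross terms between the escaping coordinates and the rest of $\mu_x-\mu_{x^0}$ tend to zero. The rest has nonnegative energy. Since $k\ge0$, the escaping part has energy at least $k(0,0)/N^2$. This is again a contradiction. ∎

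**Lemma A.3.** There are $\ell>0$, a rational $r$ and reals $\alpha,\beta$ such that the vectors

$$e=\tfrac12\Phi''(0)+\alpha\Phi'(0)+\beta\Phi'(\ell),\qquad \tilde e=\tfrac{\gamma^2}2\Phi''(r)+\gamma\alpha\Phi'(r)+\gamma\beta\Phi'(r+\gamma\ell)$$

satisfy $e\perp\Phi'(0)$, $e\perp\Phi'(\ell)$, $\langle e,\Phi(\ell)\rangle>0$ and $\langle e,\tilde e\rangle<0$.

*Proof.* The function $K$ is bounded and not constant, so it is not concave. Fix a rational $r$ with $K''(r)>0$. For any $\ell>0$, the orthogonality conditions read

$$K(0)\alpha+K(\ell)\beta=0,\qquad K(\ell)\alpha+K(0)\beta=K'(\ell)/2 .$$

Their solution satisfies

$$\iota:=|\alpha|+|\beta|=\frac{|K'(\ell)|}{2(K(0)-|K(\ell)|)} .$$

By (4) and $\|\Phi(\ell)\|\le\ell\sqrt{K(0)}$,

$$\langle e,\Phi(\ell)\rangle=\tfrac12(K(0)-K(\ell))+O(\ell\iota),\qquad\langle e,\tilde e\rangle=-\tfrac{\gamma^2}4K''(r)+O(\iota+\iota^2),$$

with constants independent of $\ell$. If $K'$ has a positive zero, take it as $\ell$, so that $\iota=0$.

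Otherwise $K$ decreases on $(0,\infty)$ to a limit $K_\infty<K(0)$. Letting $t\to\infty$ in $\|\Phi'(0)+\Phi'(t)+\Phi'(2t)\|^2\ge0$ gives $K_\infty\ge-K(0)/2$. Since $K'$ is integrable, $\ell K'(\ell)\to0$ along some sequence $\ell\to\infty$. Then $\ell\iota\to0$, and a sufficiently late term of this sequence works. ∎

### A.2 Proof of Lemma 3.1

Take $\ell,r,\alpha,\beta,e$ from Lemma A.3. Let $n=N-1\ge3$ and $x^0=(0,\dots,0,\ell)$. Let $V$ be the span of $\Phi'(0)$ and $\Phi'(\ell)$, and let $Q$ be the orthogonal projection onto $V^\perp$. For $j=2,3$, put

$$v_j=\Phi^{(j)}(0)/j!,\qquad f_j(y)=\langle Qv_j,\Phi(y)\rangle .$$

Then $Qv_2=e$ and $f_2(\ell)>0$. By Lemma A.1, $Qv_2$ and $Qv_3$ are independent, and hence so are $f_2$ and $f_3$. We can therefore fix $y$ with

$$\lambda:=f_3(y)-f_2(y)f_3(\ell)/f_2(\ell)\ne0 .$$

**The target.** Consider

$$N\nu=(n-\eta-w)\,\delta_{\sigma_0}+(1+w)\,\delta_{\ell+\sigma_1}+\eta\,\delta_y,\qquad\Theta=N\int\Phi\,d(\nu-\mu_{x^0}).$$

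For small $\eta$ and bounded $q$, we choose $(\sigma_0,\sigma_1,w)$ so that

$$\Theta\perp V,\qquad\langle\Theta,v_2\rangle=-\eta^2q . \tag{5}$$

At the origin, the derivatives of $\Theta$ in these three unknowns are $n\Phi'(0)$, $\Phi'(\ell)$ and $\Phi(\ell)$. The Jacobian determinant of (5) is thus $n(K(0)^2-K(\ell)^2)f_2(\ell)\ne0$. The implicit function theorem gives a solution that is smooth in $(\eta,q)$ and of size $O(\eta)$. For small $\eta>0$, the measure $\nu$ is a probability distribution.

Since $\Theta=Q\Theta=Q(w\Phi(\ell)+\eta\Phi(y))+O(\eta^2)$, equation (5) gives $w=-\eta f_2(y)/f_2(\ell)+O(\eta^2)$. Consequently,

$$\|\Theta\|=O(\eta),\qquad\langle\Theta,v_3\rangle=\eta\lambda+O(\eta^2). \tag{6}$$

**Locating the minimisers.** Put $D(x)=\sum_{i=1}^N\Phi(x_i)-\Phi(\ell)$. Then

$$E(x):=N^2\big(L(x;\nu)-L(x^0;\nu)\big)=\|D(x)\|^2-2\langle\Theta,D(x)\rangle .$$

Along a minimising sequence, $\limsup\|D\|\le2\|\Theta\|=O(\eta)$. By Lemma A.2(a), such sequences are bounded when $\eta$ is small, so minimisers exist. By the same lemma, suitably permuted minimisers tend to $x^0$ as $\eta\to0$.

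For such a minimiser, let

$$\rho=\Big|\sum_{i\le n}x_i\Big|+\sum_{i\le n}x_i^2+|x_N-\ell| .$$

Taylor expansion gives

$$D=\Phi'(0)\sum_{i\le n}x_i+v_2\sum_{i\le n}x_i^2+\Phi'(\ell)(x_N-\ell)+O(\rho^{3/2}),$$

so Lemma A.1 bounds $\|D\|$ below by a positive multiple of $\rho$. By (5) and (6), $|\langle\Theta,D\rangle|=O(\eta^2\rho+\eta\rho^{3/2})$. As $E\le0$, we obtain $\rho=O(\eta^2)$. The minimisers therefore stay bounded in the coordinates $(u,c,b)$ defined by

$$x_i=\eta u_i+\eta^2c/n\quad(i\le n),\qquad\sum_{i\le n}u_i=0,\qquad x_N=\ell+\eta^2b .$$

**The limiting loss.** Write $p_j(u)=\sum_iu_i^j$. In these coordinates,

$$D=\eta^2\big(c\,\Phi'(0)+b\,\Phi'(\ell)+p_2v_2\big)+O(\eta^3),\qquad\langle\Theta,D\rangle=\eta^4(\lambda p_3-qp_2)+O(\eta^5).$$

The function $E$ is smooth in $(\eta,q,u,c,b)$ and is $O(\eta^4)$. Hence $\eta^{-4}E$ extends smoothly to $\eta=0$. Replace $(c,b)$ by the coordinate

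$$v=(c-\alpha p_2)\Phi'(0)+(b-\beta p_2)\Phi'(\ell)\in V,$$

and put $A=\|e\|^2>0$. The value of the extension at $\eta=0$ is

$$E_q=\|v\|^2+Ap_2^2+2qp_2-2\lambda p_3 .$$

We next maximise $p_3$ on the sphere $\{\omega:p_1(\omega)=0,\ p_2(\omega)=1\}$. At a critical point, all coordinates solve the same quadratic equation, so they take two values $\omega_+>0>\omega_-$. The Hessian of the Lagrangian is diagonal. Its entry is $3(\omega_+-\omega_-)$ at coordinates equal to $\omega_+$, and the negative of this at the others.

If $\omega_+$ occurs twice, separating those two coordinates increases $p_3$. If it occurs once, every tangent vector vanishes at that coordinate, and the Hessian is negative definite on the tangent space. The maximisers of $\lambda p_3$ are therefore nondegenerate, and they are the permutations of the unit vector $\omega^*$ in direction $\operatorname{sgn}(\lambda)(n-1,-1,\dots,-1)$. The maximum $\Lambda$ is positive because $n\ge3$.

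Set $t_0=\Lambda/A$ and $q_0=\Lambda^2/(2A)$. Writing $u=t\omega$ with $t\ge0$, we obtain

$$E_{q_0}=\|v\|^2+At^2(t-t_0)^2+2t^3\big(\Lambda-\lambda p_3(\omega)\big).$$

Up to permutation, this has exactly two minimisers, $(u,v)=(0,0)$ and $(t_0\omega^*,0)$. Both have value zero and a positive definite Hessian.

**An exact tie.** For $(\eta,q)$ near $(0,q_0)$, each of these two points continues smoothly to a unique nearby critical point of $\eta^{-4}E$, which has a positive definite Hessian. The global minimisers are bounded in the new coordinates, so they must be among these points and their permutations.

The first point is $x^0$, by (5), and it has value zero. At $(0,q_0)$, the value of the second point is zero and has $q$-derivative $2t_0^2\ne0$. The implicit function theorem gives $q(\eta)\to q_0$ for which the two values agree. Let $\nu_*$ be the corresponding target and $x^1$ the second point. This proves (a).

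As $\eta\to0$, the coordinates of $x^1$ satisfy $(p_2,c,b)\to t_0^2(1,\alpha,\beta)$. Taylor expansion gives

$$N\eta^{-2}\int\Phi\,d\Delta\to t_0^2\,e,\qquad N\eta^{-2}\int\Phi\,d(S_r\Delta)\to t_0^2\,\tilde e .$$

For $\zeta=\delta_{\ell+\sigma_1}-\delta_{\sigma_0}$, we also have $\int\Phi\,d\zeta\to\Phi(\ell)$. Parts (b) and (c) follow from Lemma A.3 on fixing a small enough $\eta>0$. ∎

### A.3 Proof of Lemma 3.2

**Construction.** Use the objects of Lemma 3.1. Write $\mu^i=\mu_{x^i}$ and $c=-\langle S_r\Delta,\Delta\rangle>0$. For input vectors $x',x''$, define

$$\xi(x',x'')=S_r\mu_{x'}+S_r\mu_{x''}-2\nu_*+\tau\zeta .$$

By Lemma 3.1(c), we can choose $\tau\in\mathbb R$ with $\langle\xi(x^0,x^0),\Delta\rangle=c/2$. Then

$$\langle\xi(x^i,x^j),\Delta\rangle=c\,(1/2-i-j)\qquad\text{for }i,j\in\{0,1\}. \tag{7}$$

Choose closed balls $U_i$ centred at $x^i$, and say that a vector has *type $i$* if one of its permutations lies in $U_i$. Take the balls so small that:

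- no vector has both types;
- $L(\cdot\,;\nu_*)$ has a positive definite Hessian on both balls;
- equation (7) holds with error at most $c/4$ for all inputs of types $i$ and $j$.

Let $p>0$ be a small rational. Each state moves to each of its two inputs with probability $p$ and reward $r$. Otherwise it terminates, with rewards given by the measure $(1-2p)\nu_*+p\tau\zeta$. For small $p$, this measure is nonnegative and has at most three atoms. Round its atoms and weights to rationals, keeping its total mass and changing it by at most $p^2$ in norm. The Bellman target is then

$$\nu=\nu_*+p\,\xi(x',x'')+O(p^2), \tag{8}$$

with the error measured in norm. All constants below are independent of $p$ and of the network. Put $\varepsilon=pc/8$, and assume that $p\le1/8$ and $\varepsilon\le1$.

**Every state has a type.** Take an $\varepsilon$-solution and let $B=\max_s\|\mu_{x(s)}-\mu^0\|$. Comparing $x(s)$ with $x^0$ gives

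$$\|\mu_{x(s)}-\mu^0\|\le2\|\nu_s-\mu^0\|+1 .$$

By Lemma A.2(b), $\|\xi\|\le2B+O(1)$ at every state. Hence (8) gives $B\le4pB+O(1)$, and so $B=O(1)$. It follows that $\|\nu_s-\nu_*\|=O(p)$.

Whenever $\|\nu-\nu_*\|=O(p)$, a vector $x$ that minimises $L(\cdot\,;\nu)$ to within $\varepsilon$ satisfies

$$\|\mu_x-\nu_*\|\le\|\mu^0-\nu_*\|+O(p)+\sqrt\varepsilon .$$

By Lemma 3.1(a), every such $x$ has a type when $p$ is small enough.

**The types obey NOR.** Suppose that the inputs have types $i$ and $j$. On both balls, $L(\cdot\,;\nu)$ differs from $L(\cdot\,;\nu_*)$ by $O(p)$ in $C^2$. For small $p$ it is therefore strongly convex on each ball $U_l$, and its minimiser there is within $O(p)$ of $x^l$. By (8),

$$\min_{U_l}L(\cdot\,;\nu)=L(x^l;\nu_*)-2p\langle\xi,\mu^l-\nu_*\rangle+O(p^2).$$

Since $x^0$ and $x^1$ are tied for $\nu_*$,

$$\min_{U_0}L(\cdot\,;\nu)-\min_{U_1}L(\cdot\,;\nu)=2p\langle\xi,\Delta\rangle+O(p^2).$$

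For small $p$, this exceeds $pc/4$ when $i=j=0$, and is below $-pc/4$ otherwise. Thus every vector that minimises the loss to within $\varepsilon$ has type $\mathrm{NOR}(i,j)$. The types of an $\varepsilon$-solution consequently form a consistent assignment.

**Existence.** Conversely, let $b$ be a consistent assignment. Map a table in $\prod_sU_{b(s)}$ to the table whose entry at $s$ minimises $L(\cdot\,;\nu_s)$ on $U_{b(s)}$. This map is continuous by strong convexity, so Brouwer's theorem gives a fixed point. At this table, all near-minimisers of $L(\cdot\,;\nu_s)$ on $\mathbb R^N$ have type $b(s)$, by the preceding two steps. The minimum on $U_{b(s)}$ is therefore global, and the table solves (1). ∎

### A.4 Proof of Lemma 4.2

**Choice of constants.** For $z\in[d,2d]$ and $-M<t<-d/2$, define

$$G_z(t)=\frac{1/2}{(t+d/2)^2}+\frac{1/2}{(t-d/2)^2}-\frac1{(z-t)^2}+\frac{1/2}{(M-t)^2}-\frac{1/2}{(M+t)^2}+R(t),$$

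where

$$R(t)=\sum_{j=3}^N\Big(\frac13\sum_{l=-1}^1\frac1{(jM^2+l-t)^2}-\frac1{(jM^2-t)^2}\Big).$$

The first three terms of $G_z$ together have a positive derivative, because $z>d/2$. The fourth term is increasing, and $R'\ge0$ by convexity of $u\mapsto u^{-3}$. The fifth term has derivative $(M+t)^{-3}$. Hence

$$G_z'\ge M^{-3}=d. \tag{9}$$

Moreover, $G_z$ tends to $-\infty$ at the left endpoint and to $+\infty$ at the right endpoint. We use these limits as its endpoint values, and denote its unique zero by $t(z)$.

As $M\to\infty$,

$$M^3G_{bd}(-u)\to 2b/u^3-2u,$$

uniformly for $b\in[1,2]$ and $u\in[1/2,2]$. We can therefore fix $M$ so large that $2d\le0.01\gamma$ and

$$|t(z)+(z/d)^{1/4}|\le0.005\qquad\text{for all }z\in[d,2d]. \tag{10}$$

Below, $C$ is a constant that depends only on $M$ and $N$. Fix $\kappa$ with $2N\kappa\le1/12$ and $C\kappa<0.005d$. All $o(1)$ terms refer to $a\to0$ and are uniform in the inputs, the threshold and the stable vector $x$.

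**Stable pseudo-samples are separated.** Every interval of length $d/4$ has $m$-mass at most $1/2+2N\kappa<2/3$. Suppose that $g=x_{i+1}-x_i\to0$ along a sequence with $a\to0$. The mass at distance more than $d/8$ from $x_i$ contributes only $o(1)$ to the next two estimates.

If $g/a\to0$, then $K(g)=(1+o(1))/a$. Since $0<K\le1/a$, equation (3) gives

$$H_{ii}+H_{i+1,i+1}-2H_{i,i+1}\le\frac4{3a}-4K(g)+o(1)\to-\infty,$$

contrary to stability.

Otherwise $\phi(g)$ is bounded away from zero along a subsequence. Because $K$ is even and decreases in $|t|$, we have $0\le\phi(t+g)-\phi(t)\le2\phi(g)$ for all $t$. Equation (2) gives

$$W_{i+1}-W_i\le\tfrac43\phi(g)-2\phi(g)+o(1),$$

again contrary to stability. All gaps are therefore bounded below by a positive constant when $a$ is small.

**Stable pseudo-samples are near quantiles.** By separation, $\sum_j\phi(x_i-x_j)=2i-1-N+o(1)$. For every fixed $\rho>0$, equation (2) then implies

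$$m\big((-\infty,x_i-\rho]\big)\le i-\tfrac12+o(1),\qquad m\big((-\infty,x_i+\rho)\big)\ge i-\tfrac12-o(1). \tag{11}$$

The input atoms have total mass at most $1/12$. Wherever they lie, Table 2 and (11) give

$$-M-o(1)\le x_1\le-d/2+o(1),\qquad x_2\ge d/2-o(1),\qquad x_j=jM^2+o(1)\quad(j\ge3).$$

This proves (a).

Now assume that $x_2',x_2''\ge0$. All input atoms other than $z'$ and $z''$ are then at least $1.05\gamma>2d$. The terminal atoms at or below $d/2$ have mass $3/2-5\kappa/2$. By the definition of $z$,

$$m\big((-\infty,z)\big)\le\tfrac32-\tfrac\kappa2,\qquad m\big((-\infty,z]\big)\ge\tfrac32+\tfrac\kappa2 .$$

So (11) gives $x_2=z+o(1)$.

**The first pseudo-sample.** Let $T=1-\phi$. This function is positive and decreasing, and $2a^{-2}T(t)\to t^{-2}$ uniformly on $[t_1,\infty)$ for each $t_1>0$. Put $m_+=m-\frac12\delta_{-M}$, which has mass $N-1/2$. The constant terms in (2) cancel, leaving

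$$W_1=\int T(y-x_1)\,m_+(dy)-\tfrac12T(x_1+M)-\sum_{j\ge2}T(x_j-x_1). \tag{12}$$

Take any sequence $a\to0$ along which $(x_1,z)$ converges, say to $(\bar t,\bar z)$, where $\bar t\in[-M,-d/2]$. The input atoms contribute nonnegatively to (12). The terminal atoms whose masses depend on $\kappa$ lie at least $d$ to the right of $\bar t$. Since $|W_1|\le a^3$,

$$0=\lim2a^{-2}W_1\ge G_{\bar z}(\bar t)-C\kappa .$$

This also excludes $\bar t=-d/2$: there, the rescaled contribution of the atom at $-d/2$ tends to $+\infty$, while the negative terms stay bounded. By (9), $\bar t<t(\bar z)+0.005$. Together with (10), this proves (b).

Under the assumption of (c), every input atom is at least $1/2$ to the right of $x_1$. These atoms contribute at most $8N\kappa+o(1)$ to $2a^{-2}W_1$. Hence we also have

$$0\le G_{\bar z}(\bar t)+C\kappa ,$$

which excludes $\bar t=-M$ in the same way. Thus $|\bar t-t(\bar z)|<0.005$, and (10) proves (c).

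**Uniqueness.** Let $x',x''\in\mathcal B$. The loss differs by a bounded amount from $2\int(F_{\mu_x}-F_\nu)^2$, where $F$ denotes the distribution function. It therefore tends to infinity with $\|x\|_\infty$, and minimisers exist.

Every minimiser is stable. Since $\min(z',z'')\ge-0.15$, both (b) and (c) apply to it. For any fixed $\rho\in(0,d)$ and small $a$, all sorted minimisers consequently lie in the box

$$-1.2\le x_1\le-0.99,\qquad|x_2-z|\le\rho,\qquad|x_j-jM^2|\le\rho\quad(j\ge3),$$

which is contained in $\mathcal B$.

On this box, the coordinates are at least $0.99$ apart, so $0\le a^{-2}H_{ij}\le2$ for $i\ne j$. By (3) and (9), for small $\rho$ and $a$,

$$2a^{-2}H_{11}\ge G_z'(x_1)-C\kappa-O(\rho)-o(1)\ge d/2 .$$

Each $x_j$ with $j\ge2$ is within $\rho$ of an atom of mass at least $\kappa$, so

$$a^{-2}H_{jj}\ge\kappa(\rho^2+a^2)^{-3/2}-2N .$$

These last diagonal entries become arbitrarily large on taking first $\rho$ and then $a$ small. The Schur complement of $H_{11}$ is then strictly diagonally dominant with a positive diagonal, so $H$ is positive definite throughout the box. The loss is strictly convex there, and its sorted minimiser is unique. This proves (d). ∎
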